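# Corrected and Second-Order Limit Theory for Cross-Validated Bandwidths in Functional-Coefficient Cointegration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares cross-validation (CV) for local constant and local linear estimation of a varying-coefficient model with integrated, possibly endogenous regressors. The covariate is stationary, the innovations have all moments and mix faster than any polynomial rate, and the kernel is smooth. Suppose that the coefficient is nonconstant (local constant fit) or nonlinear (local linear fit) on the region of interest. Then CV is asymptotically optimal over $[n^{-1+\epsilon},n^{-1/3}]$, and over all larger bandwidths as well under an identification condition. The limit of the rescaled bandwidth differs from the one published by Sun and Li (2011). We also obtain the limit laws of its relative error, at rates $n^{-1/4}$ and $n^{-1/5}$, and of the excess loss. For a constant coefficient, with a strictly unimodal kernel and nonsingular long-run covariances, we derive the limit distribution of the bandwidth, which Sun and Li left open.

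**KEY WORDS:** Asymptotic optimality; Endogeneity; Integrated time series; Local constant; Local linear; Mixed normality.

## 1. INTRODUCTION

For stationary data, the theory of cross-validation has two layers. The selected bandwidth is asymptotically optimal (Härdle and Marron 1985), and its relative error is asymptotically normal (Härdle, Hall, and Marron 1988; Xia and Li 2002). This article develops both layers for the model

$$Y_t=X_t^T\beta(Z_t)+u_t,\qquad X_t=\sum_{s=1}^t v_s\in\mathbb R^d,\qquad 1\le t\le n,\tag{1.1}$$

in which $Z_t$ is a stationary scalar. Kernel estimation of (1.1) goes back to Cai, Li, and Park (2009) and Xiao (2009).

Let $p=0$ denote the local constant (LC) fit and $p=1$ the local linear (LL) fit. For $h\in(0,\infty]$, put $\tau=\min(h,1)$ and $K_h(y-z)=\tau^{-1}K((y-z)/h)$. Let $r(z,y)=1$ if $p=0$, and $r(z,y)=(1,(y-z)/\tau)^T$ if $p=1$. With $r_t=r(z,Z_t)$, the estimator is

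$$\hat\beta(z)=(e_1^T\otimes I_d)\Big[\sum_tK_h(Z_t-z)\,r_tr_t^T\otimes X_tX_t^T\Big]^{-1}\sum_tK_h(Z_t-z)(r_t\otimes X_t)Y_t .\tag{1.2}$$

The closest earlier work is Sun and Li (2011, theorems 2.1 and 2.2). For a scalar exogenous regressor, they found that the CV bandwidth has order $n^{-1/2}$ for LC and $n^{-2/5}$ for LL, with a random constant, and they gave formulas for the constants. Phillips and Wang (2023) and Wang and Phillips (2024) later established the pointwise limit theory of (1.2) at deterministic bandwidths, including the contribution of the bias term to the variance. Bandi, Corradi, and Wilhelm (2016) proved optimality of CV in a different nonstationary model, regression on a recurrent Markov chain. We know of no second-order theory for CV in (1.1).

Under the conditions of Section 2.1, which permit endogeneity, serial correlation, and any $d$, we obtain three results.

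(a) CV is asymptotically optimal. The orders found by Sun and Li are right, but their limits are not: each contains an extra independent random factor.

(b) The bandwidth is asymptotically mixed normal around an explicit random center. Its excess loss over the best bandwidth converges in distribution without rescaling, although the loss itself diverges.

(c) When $\beta$ is constant, or linear in the LL case, and two further conditions hold, the unscaled bandwidth has a nondegenerate limit law. Sun and Li conjectured that it does not diverge for constant $\beta$ and left its distribution open.

Section 2 gives (a) and (b), and Section 3 gives (c). The proofs are in two appendices. Stationary regressors and spurious regressions are not treated.

## 2. CROSS-VALIDATION WITH $I(1)$ COVARIATES

### 2.1 The Criterion and Regularity Conditions

Let $M$ be a weight function, $M_t=M(Z_t)$, and $\hat\beta_{-t}$ the estimator (1.2) computed without observation $t$. The bandwidth $\hat h$ minimizes, over a set $\mathcal H_n$,

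$$CV_0(h)=\sum_t\{Y_t-X_t^T\hat\beta_{-t}(Z_t)\}^2M_t-\sum_tu_t^2M_t.$$

The subtracted sum does not affect $\hat h$. Let $F$ and $f$ be the law and density of $Z_t$. Write $\|g\|^2=\int|g|^2Mf\,dz$, with inner product $\langle\cdot,\cdot\rangle$. Put $x_t=X_t/\sqrt n$ and $S_n=n^{-1}\sum_tx_tx_t^T$. The loss is

$$L(h)=n^2\|S_n^{1/2}(\hat\beta-\beta)\|^2 .$$

Either function is set to $+\infty$ if a required inverse does not exist. The equivalent kernel and the bias are

$$k_h(z,y)=e_1^TN_h(z)^{-1}r(z,y)K_h(y-z),\qquad b_h(z)=\int k_h(z,y)\beta(y)F(dy)-\beta(z),$$

where $N_h(z)=\int rr^TK_h(y-z)F(dy)$. We assume the following.

**A1** The sequence $\xi_t=(v_t,u_t,Z_t)$ is strictly stationary and $\beta$-mixing, with coefficients that decay faster than any power. Both $v_t$ and $u_t$ have all moments, $Ev_t=0$, and $E(u_t|Z_t)=0$. The long-run variance of $v_t$ is nonsingular.

**A2** $Z_t$ lies in a compact interval $\mathcal Z$. The densities of $Z_0$ and of $(Z_0,Z_j)$, $j\ge1$, are uniformly bounded. The measurable function $M$ satisfies $0\le M\le1$ and $\int M>0$, and vanishes off a compact set $\mathcal M$. On a neighborhood of $\mathcal M$, both $f$ and $\sigma^2(z)=E(u_t^2|Z_t=z)$ are Lipschitz and bounded away from 0.

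**A3** $\beta^{(p+1)}$ exists and is Lipschitz on $\mathcal Z$.

**A4** $K$ is a symmetric density vanishing off $[-1,1]$, $K(0)>0$, and $K'$ is Lipschitz on $\mathbb R$.

**A5** $\mathcal H_n=[n^{-1+\epsilon_0},\bar h_n]$, where $0<\epsilon_0<1/2$ and $n^{-1/3}\le\bar h_n\le\infty$. For some $c_0>0$, $\|b_h\|\ge c_0\tau^2$ whenever $n^{-1/3}<h\le\bar h_n$.

The last condition is vacuous for $\bar h_n=n^{-1/3}$. By continuity, it holds for $\bar h_n=\infty$ if $\liminf_{h\to0}h^{-2}\|b_h\|>0$ and $\|b_h\|>0$ for every $h\in(0,\infty]$.

These conditions are not nested with those of Sun and Li. We ask more of the moments, the mixing rate, the distribution of $Z_t$, and the kernel. We drop independence of the errors from the regressors, the martingale property, homoskedasticity, fourth derivatives, and the strong approximation assumption.

We use one standard limit theorem (Hansen 1992, theorem 4.1; de Jong and Davidson 2000, theorem 4.1). If $y_t$ is a centered vector function of $\xi_t$ with all moments, then under A1, jointly,

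$$n^{-1/2}\sum_{t\le nr}y_t\Rightarrow\Xi(r),\qquad n^{-1}\sum_{s\le t\le n}y_sy_t^T\Rightarrow\int_0^1\Xi\,d\Xi^T+\sum_{j\ge0}E(y_0y_j^T),\tag{2.1}$$

where $\Xi$ is a Brownian motion. In particular $x_{[nr]}\Rightarrow B(r)$ and $S_n\Rightarrow S=\int_0^1BB^T$, which is almost surely positive definite.

### 2.2 Main Results

Write $\kappa_2=\int s^2K$, $\nu_j=\int s^jK^2$, $K_1(s)=sK(s)$, and $V=d\nu_0\int\sigma^2M$. Let

$$H(z)=S^{-1}\int_0^1BB^T\{B^T\beta^{(1)}(z)\}^2dr,\qquad \Psi=\|S^{1/2}\beta^{(2)}\|^2 .$$

Let $H_n$ and $\Psi_n$ be the same quantities with $S_n$ in place of $S$ and the average over $x_t$ in place of the integral over $B$. The second-order constants involve

$$\psi_0=\{s(K*K-2K)\}',\qquad\psi_1=s(K*K_1-K_1)',\qquad\psi_2=K_1*K_1-s(K_1*K_1)'.$$

With $|\psi|_2^2=\int\psi^2$, define

$$\begin{aligned}
\Sigma_{ll}&=2d|\psi_0|_2^2\int\sigma^4M^2,\qquad \Pi_{ll}=2d|K_1'|_2^2\int\sigma^4M^2,\\
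\Sigma_{lc}(c)&=\Sigma_{ll}+4c^2|\psi_1|_2^2\int\sigma^2M^2\operatorname{tr}H+2c^4|\psi_2|_2^2\int M^2\operatorname{tr}(H^2),\\
\Pi_{lc}(c)&=\Pi_{ll}+c^2|sK_1'|_2^2\int\sigma^2M^2\operatorname{tr}H .
\end{aligned}$$

Each limit below holds jointly with $x_{[nr]}\Rightarrow B(r)$. In each, $N$ denotes a standard normal variable independent of the Brownian motions.

**Theorem 2.1.** Let $p=0$. Assume A1–A5 and $\|\beta^{(1)}\|>0$. Put

$$h_n=\Big(\frac{V}{n\nu_2\int M\operatorname{tr}H_n}\Big)^{1/2},\qquad c_{lc}=\Big(\frac V{\nu_2\int M\operatorname{tr}H}\Big)^{1/2}.$$

Then

(i) $\sup_{\mathcal H_n}|CV_0/L-1|\xrightarrow{p}0$, $\hat h/h_n\xrightarrow{p}1$, and $\sqrt n\,\hat h\Rightarrow c_{lc}$;

(ii) $h_n^{-1/2}(\hat h/h_n-1)\Rightarrow\Sigma_{lc}(c_{lc})^{1/2}N/(2V)$;

(iii) $L(\hat h)-\min_{\mathcal H_n}L\Rightarrow\Pi_{lc}(c_{lc})N^2/V$.

For the LL fit, let $\eta_t=u_tM_t\beta^{(2)}(Z_t)$. Let $(B,W)$ be the limit in (2.1) for $y_t=(v_t,\eta_t)$, and set

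$$J=\int_0^1B^TdW+\sum_{j\ge0}E(v_0^T\eta_j).$$

**Theorem 2.2.** Let $p=1$. Assume A1–A5 and $\|\beta^{(2)}\|>0$. Put

$$h_n=\Big(\frac V{n^2\kappa_2^2\Psi_n}\Big)^{1/5},\qquad c_{ll}=\Big(\frac V{\kappa_2^2\Psi}\Big)^{1/5}.$$

Then

(i) $\sup_{\mathcal H_n}|CV_0/L-1|\xrightarrow{p}0$, $\hat h/h_n\xrightarrow{p}1$, and $n^{2/5}\hat h\Rightarrow c_{ll}$;

(ii) $h_n^{-1/2}(\hat h/h_n-1)\Rightarrow\Sigma_{ll}^{1/2}N/(5V)$;

(iii) $L(\hat h)-\min_{\mathcal H_n}L\Rightarrow\frac25\{(\Pi_{ll}/V)^{1/2}N+\Psi^{-1/2}J\}^2$.

The minimal loss has order $1/h_n$, so in both cases $L(\hat h)/\min L=1+O_p(h_n)$. If $\sigma$ is constant and $M$ is an indicator, the limit in Theorem 2.1(iii) reduces to

$$\sigma^2\big\{2|K_1'|_2^2/\nu_0+|sK_1'|_2^2/\nu_2\big\}\chi_1^2,$$

which is free of $\beta$, $f$, $B$, and $d$. The proofs of the two parts (i) need only a Lipschitz kernel, so those parts also cover the Epanechnikov kernel.

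### 2.3 Comparison With the Published Limits

For $d=1$ and constant $\sigma$,

$$c_{lc}^2=\frac{\sigma^2\nu_0\int M}{\nu_2\int M(\beta^{(1)})^2}\cdot\frac{\int B^2}{\int B^4},\qquad c_{ll}^5=\frac{\sigma^2\nu_0\int M}{\kappa_2^2\,\|\beta^{(2)}\|^2\int B^2}.$$

The limits in equations (2.10) and (2.13) of Sun and Li equal $c_{lc}|N_1/N_2|$ and $c_{ll}(4N_1^2)^{1/5}$, where $N_1,N_2$ are independent standard normals, independent of $B$. These laws differ from ours. Indeed, adding an independent nondegenerate variable to $\log c$ changes its characteristic function near 0. Their formulas therefore fail even when $v_t$, $u_t$, and $Z_t$ are mutually independent iid sequences, with $v_t,u_t$ normal and $Z_t$ uniform.

The discrepancy arises in their equations (A.19) and (A.20), where a single Brownian motion represents a kernel sum at every point $z$. Kernel sums at well-separated points are asymptotically uncorrelated. The criterion averages about $1/h$ such sums, so the squared stochastic integrals are replaced by their conditional means. The fluctuation of this average produces parts (ii).

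### 2.4 The Effect of Endogeneity

Serial correlation of $u_t$ and its correlation with $v_s$ do not enter Theorem 2.1 or parts (i) and (ii) of Theorem 2.2. They enter Theorem 2.2(iii) through $J$. At the LL bandwidth, the product of bias and noise has the same order as the second-order fluctuations. This product cancels from $CV_0$ but remains in $L$. At the smaller LC bandwidth it is negligible in both.

## 3. CONSTANT AND LINEAR COEFFICIENTS

Now let $\beta$ be a polynomial of degree at most $p$, so that the fit has no smoothing bias. We add one condition.

**B** $K$ is strictly decreasing on $[0,1]$. For every bounded $g$ with $Eg(Z_t)^2>0$, the long-run covariance matrix of $(v_t,u_tg(Z_t))$ is nonsingular.

The covariance condition holds if $u_t$ is a martingale difference independent of $\{(v_s,Z_s)\}$. It also holds if $u_t$ contains an additive nondegenerate iid component that is independent of everything else.

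For bounded $g$, let $W_g$ be the limit of the partial sums of $u_tg(Z_t)$, taken jointly with $B$. Define

$$\zeta(g)=S^{-1/2}\Big[\int_0^1B\,dW_g+\sum_{j\ge0}E\{v_0u_jg(Z_j)\}\Big],\qquad \pi(h)=2d\int\sigma^2(z)M(z)k_h(z,z)F(dz),$$

$$q_h(\zeta)=\Big\|\int k_h(\cdot,y)\zeta(dy)\Big\|^2-2\iint M(z)k_h(z,y)\,\zeta(dz)^T\zeta(dy).$$

The integrals against $\zeta$ are defined by cosine series in Appendix B.

**Theorem 3.1.** Assume A1, A2, A4, and B. Let $\beta$ be a polynomial of degree at most $p$, and let $\mathcal H_n=[n^{-1+\epsilon_0},\infty]$ with $0<\epsilon_0<1/2$. Then $q_h(\zeta)+\pi(h)$ almost surely has a unique minimizer $h^*$ in $(0,\infty]$, and

$$\hat h\Rightarrow h^*.$$

Moreover, $P(h^*<h_0)>0$ for every $h_0>0$.

Thus $\hat h$ is bounded away from 0 in probability, does not diverge in probability, and has a nondegenerate limit. If $u_t$ is a martingale difference independent of $\{(v_s,Z_s)\}$, then $\zeta/\sigma$ consists of $d$ independent Gaussian white noises with intensity $F$. The law of $h^*$ then depends only on $f$, $K$, $M$, $p$, and $d$. For the behavior of CV with irrelevant covariates in iid regression, see Hall, Li, and Racine (2007).

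## APPENDIX A: PROOFS OF THEOREMS 2.1 AND 2.2

Linearizing the derivative of the criterion follows Härdle, Hall, and Marron (1988). Our moment bounds use the classical method of cumulants, applied here to random measures.

The letter $C$ denotes a constant, $\epsilon>0$ is arbitrarily small, and a dot denotes $h\,\partial/\partial h$. Let $(m,\alpha)=(2,1/2)$ for LC and $(5,2/5)$ for LL. A *window* is a set $\{h=cn^{-\alpha}:1/\bar c\le c\le\bar c\}$ with $\bar c$ fixed. Put

$$\delta=(n\tau)^{-1/2},\qquad a_0=\tau^{-1/2}+\tau^p\sqrt{n\tau},\qquad a=a_0+n\tau^2,$$

$$R_n(h)=\begin{cases}V/h+nh\,\nu_2\int M\operatorname{tr}H_n,&p=0,\\ V/h+n^2h^4\kappa_2^2\Psi_n/4,&p=1.\end{cases}$$

Then $h\dot R_n(h)=V\{(h/h_n)^m-1\}$. Let $\Xi_n$ be the normalized partial sum process of $v_t$ if $p=0$, and of $(v_t,\eta_t)$ if $p=1$.

We write $Y\prec y$, or $Y=O_\prec(y)$, if $\sup|Y|/y=O_p(n^\epsilon)$ for every $\epsilon>0$. The supremum is over $z\in\mathcal M$, $t\le n$, and the bandwidths under discussion. By A1, $u_t\prec1$ and $x_t\prec1$.

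### Proof of Theorems 2.1 and 2.2

Lemma A.4 provides a function $\bar R_n$ such that, uniformly on $\mathcal H_n$,

$$CV_0/\bar R_n\xrightarrow{p}1,\qquad L/\bar R_n\xrightarrow{p}1,\qquad a^2/\bar R_n=O_p(1).\tag{A.1}$$

It also gives $\bar R_n=R_n+O_p(1)$ on windows. By (2.1), $c_n=n^\alpha h_n$ converges in distribution to $c_{lc}$ or $c_{ll}$, which is positive and finite.

Let $\tilde h$ minimize $L$. Comparing the criterion at $\hat h$ and at $h_n$ in (A.1) gives $a(\hat h)^2=O_p(n^\alpha)$, and the same holds for $\tilde h$. Hence both bandwidths lie in the interior of a sufficiently wide window with probability arbitrarily close to 1. It follows that $R_n(\hat h)/R_n(h_n)\xrightarrow{p}1$, so $\hat h/h_n\xrightarrow{p}1$. Likewise $\tilde h/h_n\xrightarrow{p}1$. This proves parts (i).

At $h=cn^{-\alpha}$, define

$$G_{CV}(c)=h^{1/2}(\dot{CV}_0-\dot R_n),\qquad G_L(c)=h^{1/2}(\dot L-\dot R_n).$$

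By Lemma A.5, these converge jointly with $\Xi_n$ to continuous processes. The first-order conditions therefore give

$$\frac{\hat h/h_n-1}{h_n^{1/2}}=-\frac{G_{CV}(c_n)}{mV}+o_p(1),\qquad\frac{\tilde h/h_n-1}{h_n^{1/2}}=-\frac{G_L(c_n)}{mV}+o_p(1).$$

Uniformly for $h$ between $\tilde h$ and $\hat h$, we obtain $\dot L(h)=(mV/h_n)\log(h/\tilde h)+o_p(h_n^{-1/2})$. Integration with respect to $\log h$ yields

$$L(\hat h)-L(\tilde h)=\frac{\{G_L(c_n)-G_{CV}(c_n)\}^2}{2mV}+o_p(1).$$

The limit of $c_n$ is a function of $B$, so the conditional laws in Lemma A.5 may be evaluated there. Since $\kappa_2c_{ll}^{5/2}=(V/\Psi)^{1/2}$, parts (ii) and (iii) follow. ∎

### Auxiliary lemmas

A *slot* at time $t$ is either a coordinate of $v_t$ or $\eta_t$ (a scalar slot), or one of the centered random measures

$$\mu_t^e=u_t^e\delta_{Z_t}-E(u_t^e\delta_{Z_t}),\qquad e=0,1,2,$$

where $\delta_{Z_t}$ is a point mass. Thus $\mu_t^0=\delta_{Z_t}-F$ and $\mu_t^1=u_t\delta_{Z_t}$.

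Consider a block $b$ of $|b|\ge2$ slots, of which $m_b$ are measures. Its joint cumulant at times $(t_i)$ is defined by the usual formula, with tensor products. It is a signed measure on $\mathcal Z^{m_b}$, and it is unaffected by the centering. The expectation of a product of slots is the sum, over partitions without singletons, of the products of block cumulants.

Let $\Gamma_b$ be $n^{-1}$ times the sum of the total variation measures of these cumulants over all $t_i\le n$. Let $\Gamma_b^{ij}$ be the same sum restricted to $t_i\ne t_j$.

**Lemma A.1.** Under A1 and A2, $\Gamma_b$ has mass at most $C$. For Borel sets $E$, with Lebesgue measure $|E|$,

$$\Gamma_b\{z_i\in E\}\le C|E|^{1-\epsilon},\qquad\Gamma_b^{ij}\{(z_i,z_j)\in E\}\le C|E|^{1-\epsilon}.$$

*Proof.* If the times have range $\lambda>0$, two consecutive times are at least $\lambda/|b|$ apart. Make the observations on the two sides of this gap independent. The cumulant then vanishes, while the joint law changes in total variation by at most twice the mixing coefficient. By the Cauchy–Schwarz inequality, each moment measure changes by at most $C$ times the square root of that coefficient. The cumulant therefore has norm at most $C_q(1+\lambda)^{-q}$ for every $q$.

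Each product of moment measures in the cumulant formula is an expectation under a law in which certain groups of observations are independent. Under such a law, $Z_{t_i}$ has a bounded density. So does $(Z_{t_i},Z_{t_j})$ when $t_i\neq t_j$. Hölder's inequality bounds the variation on either event by $C|E|^{1-\epsilon/2}$.

Take a weighted geometric mean of the two bounds. Then sum over $\lambda$, using that at most $Cn(1+\lambda)^{|b|}$ time vectors have range $\lambda$. ∎

A *weight* $\omega_t$ is a monomial in the coordinates of $x_t$. A *local sum* is

$$\ell(z)=(n\tau)^{-1/2}\sum_t\omega_t\int g(z,y)\mu_t^e(dy),\qquad e\in\{0,1\},$$

where $g$ is deterministic, $|g|\le C$, and $g=0$ unless $|y-z|\le C\tau$. A *form of order $k$* is

$$U=n^{-k/2}\sum_{t_1}\ \sum_{t_2,\dots,t_k\ne t_1}\omega_{1t_1}\cdots\omega_{kt_k}\int G\,d(\mu_{t_1}^{e_1}\otimes\cdots\otimes\mu_{t_k}^{e_k}).$$

Its deterministic kernel $G$ is *local* if $|G|\le C\tau^{-(k-1)/2}$ and $G=0$ unless $\max_{i,j}|z_i-z_j|\le C\tau$.

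**Lemma A.2.** Assume A1 and A2. Let $n\tau\ge1$, and let $q$ be even.

(a) $E\ell(z)^q\le C\tau^{-\epsilon}$.

(b) If $G$ is local, then $EU^q\le C\tau^{-\epsilon}$.

(c) If $k=3$ and $n\tau^2$ is bounded away from 0, then (b) also holds without the restriction $t_2,t_3\ne t_1$.

(d) If $k=1$, then $EU^2\le C\sup G^2$. Also $EU^2\to0$ if $G$ is uniformly bounded and tends to 0 in $L^1$.

*Proof.* Write the power as a product of $q$ copies, and expand every $x_t$ as $n^{-1/2}\sum_{s\le t}v_s$. Each slot then carries a factor $n^{-1/2}$. In the cumulant expansion, a block $b$ is thus bounded by $n^{1-|b|/2}\Gamma_b$. Blocks with $m_b=0$ contribute at most $C$.

For (a), a block with $m_b\ge2$ contributes at most $C(n\tau)^{1-m_b/2}\tau^{-\epsilon}$. A block with $m_b=1$ contributes at most $C\tau^{1/2-\epsilon}$.

For (d), each partition contributes at most $C\sup|G|\int|G(z_i)|\,d\Gamma_b$ for some block $b$. Lemma A.1 gives both claims.

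For (b), fix a partition, and join two blocks if they contain measure slots from the same copy. Consider a connected component with $j$ copies, $c_1$ blocks having $m_b=1$, and $c_2$ blocks having $m_b\ge2$. Three factors arise.

- Because $n^{-1}\le\tau$, the powers of $n$ contribute at most $\tau^{(jk-c_1)/2-c_2}$.
- The kernels contribute at most $C\tau^{-j(k-1)/2}$.
- Choose a spanning tree and integrate its leaves in turn. Each block other than the root has a coordinate confined to an interval of length $C\tau$. Lemma A.1 gives a factor $C\tau^{c_1+c_2-1-\epsilon}$.

The component therefore contributes at most

$$C\tau^{(j+c_1)/2-1-\epsilon}.\tag{A.2}$$

This suffices unless $j=1$ and $c_1=0$. In that case the first measure slot shares its block with another measure slot $i$ of the same copy. Here $t_i\ne t_1$ and $|z_i-z_1|\le C\tau$. Take this block as the root and use $\Gamma_b^{1i}$. This gains a factor $\tau^{1-\epsilon}$, so the component contributes at most $C\tau^{1/2-\epsilon}$.

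For (c), the exceptional component is a single block with $m_b=3$. It contributes at most $Cn^{-1/2}\tau^{-1}\le C$. ∎

All kernels to which we apply Lemma A.2 are Lipschitz in $1/h$, and those of the local sums also in $z$, with constants polynomial in $n$. Markov's inequality on a grid of polynomial size therefore gives $\ell\prec1$ and $U\prec1$.

**Lemma A.3.** Assume A1 and A2, and let $\tau=n^{-\alpha}$. Consider finitely many forms $U_n(c)$ of order two, $c\in[1/\bar c,\bar c]$, with fixed weights and with $e_i\in\{0,1\}$. Suppose that their kernels $G_c$ satisfy three conditions:

- they vanish off an $O(\tau)$ neighborhood of $\mathcal M^2$;
- $G_c$ and $(G_c-G_{c'})/|c-c'|$ are local, with a common constant;
- $\tau^{1/2}G_c(y,y+\tau s)$ converges in $L^2(dy\,ds)$ for each $c$.

Then the forms converge weakly in the uniform norm, jointly with $\Xi_n$, to continuous processes. Given $\Xi$, the limit is centered Gaussian. Its covariance is the limit of

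$$\mathcal V_n(U,U')=\sum_{\varpi}\prod_{i=1}^2\Big(1\{e_i=e'_{\varpi(i)}\}\frac1n\sum_t\omega_{it}\omega'_{\varpi(i)t}\Big)\iint G(z_1,z_2)G'(z_{\varpi(1)},z_{\varpi(2)})\prod_{i=1}^2\sigma^{2e_i}(z_i)F(dz_i),\tag{A.3}$$

where $\varpi$ runs over the two permutations of $\{1,2\}$.

*Proof.* Let $\Phi$ be a monomial in finitely many values of $\Xi_n$. Expand $E(\Phi U_1\cdots U_q)$ as in Lemma A.2. The factor $\Phi$ adds only scalar slots.

A component with $j=1$ has $c_1=0$ or $c_1=2$, and contributes $O(\tau^{1/2-\epsilon})$. By (A.2), the same bound holds for every other component except those with $j=2$ and $c_1=0$. Among these, a single block with four measure slots gains a factor $(n\tau)^{-1}$. A scalar slot attached to one of the blocks gains a factor $n^{-1/2}$.

Hence, up to $o(1)$, only the following partitions remain. The copies are paired. Within a pair, the measure slots form two blocks of size two, each containing one slot from each copy. The scalar slots are partitioned among themselves.

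In a two-slot measure block, discard the terms with unequal times. Also discard the term $-F\otimes F$ in the covariance of $\mu_t^0$ with itself. These pieces obey the two-coordinate bound of Lemma A.1. Given the other block of the pair, both of their coordinates lie in intervals of length $C\tau$. They therefore gain a factor $\tau^{1-\epsilon}$ and are negligible.

What remains of the block is $1\{t=t'\}1\{e=e'\}\sigma^{2e}(z)F(dz)$ on the diagonal, because $E(u_t|Z_t)=0$. Summing over the partitions of the scalar slots restores the expectation of $\Phi$ times the weights. Removing the restrictions $t_1\ne t_2$ now costs $O(1/n)$. Thus

$$E(\Phi U_1\cdots U_q)=E\Big[\Phi\sum_{\text{pairings}}\ \prod_{\{i,j\}}\mathcal V_n(U_i,U_j)\Big]+o(1),\tag{A.4}$$

uniformly over local kernels with a given constant and the stated support. The sum is empty for odd $q$.

By (A.4), all moments are bounded and $E|U_n(c)-U_n(c')|^2\le C|c-c'|^2$. This gives tightness. The integrals in (A.3) converge, by the third hypothesis and continuity of translation in $L^2$.

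Pass to the limit in (A.4) along any weakly convergent subsequence. Polynomials in finitely many values of $\Xi$ are dense in $L^2(\sigma(\Xi))$. The conditional moments of the limit given $\Xi$ are therefore the Gaussian ones, and these determine its conditional law. ∎

We next expand the criterion. Let $w_t=S_n^{-1/2}x_t$, so that $n^{-1}\sum_tw_tw_t^T=I_d$. Put

$$\rho(z,y)=\beta(y)-\sum_{j\le p}\beta^{(j)}(z)(y-z)^j,\qquad\tilde\rho(z,y)=k_h(z,y)\rho(z,y)-b_h(z),$$

$$\gamma_t(z)=w_t\{n^{-1/2}u_tk_h(z,Z_t)+x_t^T\tilde\rho(z,Z_t)\}.$$

Since $k_h$ reproduces polynomials of degree $p$, we have $b_h=\int k_h\rho\,dF$. Define

$$Q=\sum_{s\ne t}\langle\gamma_s,\gamma_t\rangle,\qquad I=2n\sum_t\langle S_n^{1/2}b_h,\gamma_t\rangle,$$

$$T_1=\sqrt n\sum_tu_tM_tx_t^Tb_h(Z_t),\qquad T_2=n^{-1/2}\sum_{s\ne t}u_tM_tw_t^T\gamma_s(Z_t),$$

$$\bar R_n=n^2\|S_n^{1/2}b_h\|^2+d\int\sigma^2(y)\|k_h(\cdot,y)\|^2F(dy)+\sum_t|w_t|^2\int\|x_t^T\tilde\rho(\cdot,y)\|^2F(dy).$$

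**Lemma A.4.** Under A1–A4, uniformly over $h\in[n^{-1+\epsilon_0},\infty]$,

$$L=\bar R_n+Q+I+O_\prec(\delta a^2),\qquad CV_0=L-2(T_1+T_2)+O_\prec(\delta a^2).\tag{A.5}$$

If $\rho\equiv0$, this holds with $a=\tau^{-1/2}$. On a window, both remainders and their dot derivatives are $O_\prec(n^{1/10})$, and $\bar R_n-R_n$ and its dot derivative are $O_p(1)$. Under the hypotheses of Theorem 2.1 or 2.2, (A.1) holds.

*Proof.* In this proof, a "combination" is a finite linear combination whose coefficients are polynomials in the entries of $S_n^{\pm1/2}$. Such coefficients are $O_p(1)$ and do not depend on $t$, $z$, or $h$.

*Step 1: the estimator.* By A2 and A4, $N_h(z)$ and its inverse are uniformly bounded for $z$ near $\mathcal M$. Let $D=nS_n^{1/2}(\hat\beta-\beta)$. Then $D=(e_1^T\otimes I_d)A^{-1}\mathcal N$, where

$$A=\frac1n\sum_tK_h(Z_t-z)\,r_tr_t^T\otimes w_tw_t^T,$$

$$\mathcal N=n^{-1/2}\sum_tK_h(Z_t-z)(r_t\otimes w_t)\{u_t+\sqrt n\,x_t^T\rho(z,Z_t)\}.$$

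Write $\delta_{Z_t}=F+\mu_t^0$. This gives

$$A=N_h\otimes I_d+\delta\ell_A,\qquad\mathcal N=\tau^{-1/2}\ell_1+\tau^p\sqrt{n\tau}\,\ell_0+n\int K_h\,r\otimes S_n^{1/2}\rho\,dF,$$

where the entries of $\ell_A,\ell_1,\ell_0$ are combinations of local sums. The last term is $O_p(n\tau^2)$. For $p=0$, this uses the symmetry of $K$ and the Lipschitz continuity of $f$.

Since $\delta\le n^{-\epsilon_0/2}$, all the inverses exist with probability tending to 1. A Neumann series of fixed length gives

$$D=P+O_\prec(a/n),\qquad P=\sum_{j=0}^{j_0}P_j,\qquad P_0=nS_n^{1/2}b_h+\sum_t\gamma_t .$$

Here $P_j$ is $\delta^ja$ times a combination of products of local sums and bounded deterministic functions of $z$. In particular,

$$L=\|P_0\|^2+2\langle P_0,P_1\rangle+O_\prec(\delta^2a^2).\tag{A.6}$$

Omitting observation $t$ changes the $F$-parts of $A$ and $\mathcal N$ by $O_\prec(1/n)$ and $O_\prec(\tau^2)$, respectively. Hence $D_{-t}=P_{-t}+O_\prec(a/n)$, where $P_{-t}$ is $P$ with term $t$ deleted from every local sum. Also,

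$$P-P_{-t}\prec a\delta\,(1\{|z-Z_t|\le C\tau\}+\tau).\tag{A.7}$$

*Step 2: the criterion.* We have the identity

$$CV_0=\frac1n\sum_tM_t\{w_t^TD_{-t}(Z_t)\}^2-\frac2{\sqrt n}\sum_tu_tM_tw_t^TD_{-t}(Z_t).$$

Replace $D_{-t}$ by $P_{-t}$, at a cost of $O_\prec(a^2/n+a/\sqrt n)$.

Take a product of $k-1$ deleted local sums, multiply it by a bounded deterministic function supported in $\mathcal M$, and integrate against $n^{-1/2}\sum_t\omega_t\mu_t^e$. The result is a form of order $k$ with a local kernel. By Lemma A.2(b), the second term of $CV_0$ is therefore $-2(T_1+T_2)+O_\prec(\delta a)$, and $T_1,T_2\prec a$.

In the first term, write $\delta_{Z_t}=\mu_t^0+F$ again. The $\mu_t^0$ part is $O_\prec(n^{-1/2}a^2)$, by the same lemma. By (A.7) and $n^{-1}\sum w_tw_t^T=I_d$, the $F$ part is $\|P\|^2+O_\prec(\delta\tau a^2)$. Since $\delta\tau\le n^{-1/2}$,

$$CV_0=L-2(T_1+T_2)+O_\prec(\delta a+n^{-1/2}a^2).\tag{A.8}$$

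*Step 3: the leading square.* We have

$$\|P_0\|^2=n^2\|S_n^{1/2}b_h\|^2+I+Q+\sum_t\|\gamma_t\|^2.$$

Uniformly in $y$, $\|k_h(\cdot,y)\|^2\le C/\tau$ and $\|\tilde\rho(\cdot,y)\|^2\le C\tau^{2p+1}$. Center the factors $u_t^e\delta_{Z_t}$, $e=0,1,2$, in the diagonal sum. The centered part is $n^{-1/2}a_0^2$ times a combination of forms of order one. The mean for $e=1$ is zero. Hence

$$\|P_0\|^2=\bar R_n+Q+I+O_\prec(n^{-1/2}a_0^2).\tag{A.9}$$

Equations (A.6), (A.8), and (A.9) prove (A.5). If $\rho\equiv0$, only $\tau^{-1/2}\ell_1$ occurs in $\mathcal N$, which gives the version with $a=\tau^{-1/2}$.

Integrating a product of $k$ local sums against a bounded function of $z$ produces a kernel bounded by $C\tau^{1-k/2}$. This is $\tau^{1/2}$ times a local kernel. Taking $k=2$ and $k=1$ gives

$$Q\prec\tau^{1/2}a_0^2,\qquad I\prec n\tau^{5/2}a_0.\tag{A.10}$$

*Step 4: windows.* On a window, $a^2\asymp1/h$. For LL, $\delta a^2\asymp n^{1/10}$, as required.

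For LC, the remainders in (A.6), (A.8), and (A.9) are $O_\prec(1)$, and it remains to bound $\langle P_0,P_1\rangle$. Its terms that contain the $F$-part of $\mathcal N$ are $O_\prec(\delta a\,nh^2)=O_\prec(1)$. Its other terms are $\delta a^2$ times integrals of three local sums. By Step 3 and Lemma A.2(c), they are $O_\prec(\delta a^2h^{1/2})=O_\prec(1)$.

By A4, a dot derivative preserves the order and the support of every kernel and deterministic coefficient above. For the $F$-part with $p=0$, note that $K$ is replaced by $-K_1'$, which is also even. The product rule, applied also to the exact Neumann remainder, gives the same bounds for the derivatives.

*Step 5: evaluation of $\bar R_n$.* For small $h$ and $s=(y-z)/h\in[-1,1]$, the Lipschitz continuity of $f$ gives $\dot N_h=O(h)$ and

$$k_h=\frac{K(s)+O(h)}{hf(z)},\qquad\dot k_h=-\frac{K_1'(s)+O(h)}{hf(z)},\qquad\rho=\frac{\beta^{(p+1)}(z)(hs)^{p+1}}{(p+1)!}+O(h^{p+2}).\tag{A.11}$$

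The second term of $\bar R_n$ is therefore $V/h+O(1)$.

For LC, the first term is $O_p(n^2h^4)$, and the third is $nh\{\nu_2\int M\operatorname{tr}H_n+O_p(h)\}$.

For LL, $b_h=\kappa_2h^2\beta^{(2)}/2+O(h^3)$ and $\dot b_h=\kappa_2h^2\beta^{(2)}+O(h^3)$. The third term is $O_p(nh^3)$.

The derivatives of these terms follow from (A.11) in the same way, using $\int KK_1'=\nu_0/2$ and $\int s^2KK_1'=-\nu_2/2$. This proves the claims about $\bar R_n-R_n$.

For $h\le n^{-1/3}$, these expansions give $\bar R_n\ge R_n\{1+o_p(1)\}$ and $a^2/R_n=O_p(1)$. For larger $h$, we have $a\le3n\tau^2$, and A5 applies. Thus $a^2/\bar R_n=O_p(1)$ uniformly on $\mathcal H_n$.

Finally, $a\ge n^{1/5}$ in both cases, and $a\ge n^{2/3}\tau$ for LC. Consequently

$$\tau^{1/2}a_0/a=(1+\sqrt n\,\tau^{p+1})/a\le Cn^{-1/6}.$$

By (A.10), the terms $Q,I,T_1,T_2$ are all $O_\prec(n^{-1/6}a^2)$. Together with (A.5), this proves (A.1). ∎

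**Lemma A.5.** Under A1–A4, on each window, $(G_{CV},G_L)$ converges weakly in the uniform norm, jointly with $\Xi_n$, to a continuous limit. Given $\Xi$, the limits of $G_{CV}(c)$ and $\{G_L(c)-G_{CV}(c)\}/2$ have the following respective laws:

$$\text{LC: }\ N(0,\Sigma_{lc}(c)),\ \ N(0,\Pi_{lc}(c));\qquad\text{LL: }\ N(0,\Sigma_{ll}),\ \ N(\kappa_2c^{5/2}J,\Pi_{ll}).$$

*Proof.* By Lemma A.4, uniformly in $c$,

$$G_L=h^{1/2}(\dot Q+\dot I)+o_p(1),\qquad G_L-G_{CV}=2h^{1/2}(\dot T_1+\dot T_2)+o_p(1).$$

*Linear terms.* For LC, $\dot I$ and $\dot T_1$ are $O_\prec(1)$. For LL, all terms of $\dot I,\dot Q,\dot T_2$ that contain $\mu^0$ are $O_\prec(1)$, because $nh^3\to0$.

Up to these terms, in the LL case $h^{1/2}\dot T_1$ and $h^{1/2}\dot I/2$ equal $c^{5/2}n^{-1/2}\sum_tu_tx_t^Tg(Z_t)$, with, respectively,

$$g(y)=h^{-2}M(y)\dot b_h(y),\qquad g(y)=h^{-2}\int\{\dot b_h(z)k_h(z,y)+b_h(z)\dot k_h(z,y)\}M(z)F(dz).$$

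Both functions are bounded and Lipschitz in $c$, uniformly in $y$ and $n$. By (A.11) and $\int K_1'=0$, both converge in $L^1$ to $\kappa_2M\beta^{(2)}$. Lemma A.2(d) gives convergence at each $c$ and tightness in $c$. Both expressions are therefore

$$\kappa_2c^{5/2}n^{-1/2}\sum_tx_t^T\eta_t+o_p(1)$$

uniformly in $c$. They cancel in $G_{CV}$. By (2.1), they converge to $\kappa_2c^{5/2}J$, and $J$ is a function of $\Xi$.

*Quadratic terms.* Let $\theta\in\{0,1\}$. The statistic $Q-2\theta T_2$ is a sum over $t\ne t'$ of $w_t^Tw_{t'}$ times kernels integrated against $\mu_t^e(dy)\mu_{t'}^{e'}(dy')$. Put $s=(y'-y)/h$. By (A.11), the leading kernels are as follows, with $M$, $f$, and $\beta^{(1)}$ evaluated at $y$:

$$\begin{aligned}
(e,e')=(1,1):&\quad\frac{M}{nhf}\,(K*K-2\theta K)(s),\\
(1,0):&\quad\frac{2M}{\sqrt n\,f}\,(x_{t'}^T\beta^{(1)})\,(K*K_1-\theta K_1)(s),\\
(0,0):&\quad-\frac{hM}f\,(x_t^T\beta^{(1)})(x_{t'}^T\beta^{(1)})\,(K_1*K_1)(s).
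\end{aligned}$$

The last two lines are needed only for LC. After rescaling as in Lemma A.3, these approximations and their dot derivatives hold in $L^2(dy\,ds)$. This follows from (A.11) and continuity of translation in $L^2$, so $M$ need not be continuous. The Lipschitz continuity of $K'$ gives the required bound on difference quotients in $c$.

Lemma A.3 thus applies to $h^{1/2}\dot Q$ and $h^{1/2}\dot T_2$. They are combinations of forms, with coefficients that converge to functions of $B$.

The dot derivative of $h^j\phi(s)$ is $h^j(j\phi-s\phi')$. For $\theta=1$, the three lines therefore yield $-\psi_0$, $-\psi_1$, and $-\psi_2$. For $T_2$ alone, the first two yield $-K_1'$ and $-sK_1'$, the latter without the factor 2.

In (A.3), different lines are uncorrelated. The first and third lines have two matchings, and the second has one. The averages of the weights are

$$n^{-2}\sum_{t,t'}(w_t^Tw_{t'})^2=d,\qquad n^{-2}\sum_{t,t'}(w_t^Tw_{t'})^2(x_{t'}^T\beta^{(1)})^2=\operatorname{tr}H_n,$$

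$$n^{-2}\sum_{t,t'}(w_t^Tw_{t'})^2(x_t^T\beta^{(1)})^2(x_{t'}^T\beta^{(1)})^2=\operatorname{tr}(H_n^2).$$

Substitution in (A.3), with $nh^2=c^2$ for LC, gives the stated variances. ∎

## APPENDIX B: PROOF OF THEOREM 3.1

*Step 1: small bandwidths.* Here $\rho=0$ and $b_h=0$, so $\bar R_n$ is deterministic and $h\bar R_n(h)\to V$ as $h\to0$. Lemma A.4 gives

$$CV_0=\bar R_n+Q-2T_2+O_\prec(\delta/\tau).$$

The statistic $Q-2T_2$ is a combination of terms $Y(h)$ such that, for small $h$, both $h^{1/2}Y$ and $h^{1/2}\dot Y$ are forms with local kernels. By Lemma A.2(b),

$$E\sup_{h_1\le h\le2h_1}|Y(h)|\le E|Y(h_1)|+\int_{h_1}^{2h_1}E|\dot Y(h)|\frac{dh}h\le Ch_1^{-1/2-\epsilon}.$$

Summing over dyadic intervals gives $E\sup_{n^{-1+\epsilon_0}\le h\le h_0}h|Y(h)|\le Ch_0^{1/3}$. Hence

$$\lim_{h_0\to0}\ \limsup_{n\to\infty}P\Big\{\inf_{n^{-1+\epsilon_0}\le h\le h_0}h\,CV_0(h)<V/2\Big\}=0.\tag{B.1}$$

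*Step 2: bandwidths bounded away from zero.* Let $\zeta_n=n^{-1/2}\sum_tw_tu_t\delta_{Z_t}$. Use (A.6) and (A.8), and restore the diagonal in $T_2$. Uniformly over $h\in[h_0,\infty]$,

$$CV_0(h)=q_h(\zeta_n)+\frac2n\sum_t|w_t|^2u_t^2M_tk_h(Z_t,Z_t)+o_p(1)=q_h(\zeta_n)+\pi(h)+o_p(1).$$

The second equality follows from Lemma A.2 with $k=1$ and $e=2$.

Let $\phi_1,\phi_2,\dots$ be the cosine basis of $L^2(\mathcal Z)$. Multiply $k_h(z,y)$ by a smooth cutoff in $z$ that equals 1 on $\mathcal M$ and is supported near $\mathcal M$. By A4, the product belongs to the Sobolev tensor space $H^1(\mathcal Z)\otimes H^1(\mathcal Z)$, and it depends continuously there on $1/h\in[0,1/h_0]$. It therefore has an expansion $\sum_{i,j}k_{ij}(h)\phi_i(z)\phi_j(y)$, in which $(ij\,k_{ij}(h))$ is square summable and continuous in $1/h$ in the $\ell^2$ norm.

Identify $\zeta$ with the sequence $(\zeta(\phi_j)/j,\ \zeta(M\phi_j)/j)_{j\ge1}$. Substituting the expansion defines $q_h$ as a bounded quadratic form on $\ell^2$, continuous in $1/h$ in operator norm.

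Finitely many coordinates of $\zeta_n$ converge by (2.1). By Lemma A.2(d), the coordinates of $S_n^{1/2}\zeta_n$ beyond index $j$ have expected squared norm $O(1/j)$. Thus $\zeta_n\Rightarrow\zeta$ in $\ell^2$, and

$$CV_0\Rightarrow\mathcal C,\qquad\mathcal C(h)=q_h(\zeta)+\pi(h),$$

in the uniform norm on each $[h_0,\infty]$. By (B.1) and the portmanteau theorem, $\mathcal C(h)\to\infty$ almost surely as $h\to0$. So $\mathcal C$ attains its minimum in $(0,\infty]$. Also $1/\hat h=O_p(1)$, by (B.1) and $CV_0(\infty)=O_p(1)$.

*Step 3: the support of $\zeta$.* Let $\mathbb E$ be the closure in $\ell^2$ of the measures $g\,dF$, with $g$ bounded and $\mathbb R^d$-valued. Every continuous linear functional on $\ell^2$ has the form $\zeta\mapsto\sum_{l=1}^d\zeta_l(g_l)$ with bounded $g_l$, because the associated series converge uniformly.

If such a functional vanishes on $\mathbb E$, then each $g_l=0$ $F$-almost everywhere. The functional then vanishes almost surely at $\zeta_n$, and hence at $\zeta$. By separability, $\zeta\in\mathbb E$ almost surely.

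Otherwise, regress each $W_{g_l}$ on $B$. Given $B$, the functional is Gaussian, and its variance is the sum of the $d$ residual variances. This sum is positive by Assumption B. Thus, given $B$, $\zeta$ is a nondegenerate Gaussian element of $\mathbb E$, and in particular has full support there.

*Step 4: uniqueness.* We use the familiar device of differentiating the minimum along Gaussian coordinates. The function

$$\varphi(\zeta)=\min_{h\ge h_0}\{q_h(\zeta)+\pi(h)\}$$

is locally Lipschitz on $\mathbb E$. Let $(\mathbf e_i)$ be an orthonormal eigenbasis of the conditional covariance of $\zeta$. Given $B$, the corresponding coordinates are independent and have densities. By Fubini's theorem, every partial derivative $\partial_i\varphi(\zeta)$ exists almost surely.

If $h$ attains the minimum, then $q_h(\zeta+\lambda\mathbf e_i)+\pi(h)\ge\varphi(\zeta+\lambda\mathbf e_i)$, with equality at $\lambda=0$. Hence $2q_h(\zeta,\mathbf e_i)=\partial_i\varphi(\zeta)$, where $q_h(\cdot,\cdot)$ is the associated symmetric bilinear form. Two minimizers therefore have the same $q_h(\zeta,\mathbf e_i)$ for all $i$. Since $\zeta\in\mathbb E$, they have the same $q_h(\zeta)$, and so the same $\pi(h)$.

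Now let $\bar r=1$ for LC and $\bar r=(1,y-z)^T$ for LL. Then

$$k_h(z,z)=K(0)\,e_1^T\Big\{\int\bar r\bar r^TK((y-z)/h)F(dy)\Big\}^{-1}e_1 .$$

By Assumption B, the matrix in braces is strictly increasing in $h\in(0,\infty]$ in the positive definite order. Thus $\pi$ is strictly decreasing, and the minimizer is unique. Letting $h_0\downarrow0$ along a sequence proves uniqueness on $(0,\infty]$. Together with Step 2, the argmin continuous mapping theorem gives $\hat h\Rightarrow h^*$.

*Step 5: nondegeneracy.* Fix $h_0>0$ and a unit vector $\mathbf a\in\mathbb R^d$. Let $\zeta^{(j)}=\mathbf a\cos(jz)F(dz)$. By the Riemann–Lebesgue lemma, $\zeta^{(j)}\to0$ in $\mathbb E$, so $\sup_{h\ge h_0}|q_h(\zeta^{(j)})|\to0$. On the other hand,

$$\lim_{h\to0}q_h(\zeta^{(j)})=-\int\cos^2(jz)M\,dF\longrightarrow-\tfrac12\int M\,dF<0 .$$

For some $j$ and some $h_1<h_0$, we therefore have $q_{h_1}(\zeta^{(j)})<\min_{h\ge h_0}q_h(\zeta^{(j)})$. At a sufficiently large multiple of $\zeta^{(j)}$, it follows that $\mathcal C(h_1)<\min_{h\ge h_0}\mathcal C(h)$. This inequality defines a nonempty open subset of $\mathbb E$, which has positive probability by Step 3. Hence $P(h^*<h_0)>0$. ∎
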